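# The $O(m)$ Bound on the Number of Iterations in the Sphere Method for LP Is False

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sphere method (SM) for a linear program (LP) with $m$ inequalities and $n$ variables alternates between centering an inscribed ball and descending from its center. Murty [12] claims that a version with exact centering and three specified descent steps ends within $O(m)$ iterations. We disprove this claim. For each $d\ge1$ we give an LP with $m=2d+3$, satisfying all the assumptions of [12], on which this version takes exactly $2^{d-1}$ iterations, for a suitable starting point and every sufficiently small step tolerance. A second family needs $\Omega(m^2)$ iterations with $n=6$. We also give a short proof of a correct bound. Under the same assumptions, and for small tolerance, the method takes at most $\lceil\beta/2\rceil$ iterations, where $\beta$ is the number of breakpoints. Our examples attain this bound, and it is at most $m-2$ when $n=2$.

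**Key words:** Linear program (LP), sphere methods, inspheres, breakpoints, number of iterations, counterexample.

## 1. Introduction

We study the LP

$$\text{Minimize } cx\quad\text{subject to } Ax\ge b, \tag{1}$$

in which $A$ has $m$ rows and $n$ columns, and $c$ and the rows $A_{i.}$ have Euclidean length 1. SMs for (1) originate in Murty [10]; see also Murty and Oskoorouchi [13]. The main result of Murty [12] is an $O(m)$ bound on the number of iterations of the version recalled in Section 4.

Our aim was a simpler proof of that result. **No proof can be given, because the result is false.** We prove this instead (Theorem 6), together with a sharp bound that does hold (Theorem 4). The proofs use only LP duality and elementary facts about polyhedra, and no result of [12].

## 2. Notation

Items 1 to 5 follow [12].

1. $K$ is the feasible set of (1), and $[t_{min},t_{max}]$ is the range of $cx$ on $K$.
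2. $\delta(x)=\min_i(A_{i.}x-b_i)$ for $x\in R^n$. When $x\in K$, this is the radius of the **insphere** at $x$, the largest ball in $K$ centered there.
3. $\delta[t]=\max\{\delta(x):cx=t\}$. Computing this maximum is the **centering problem**.
4. $x[t]$ is a point attaining this maximum. The curve $t\mapsto x[t]$ is the **path of centers**.
5. $T[t]=\{i:A_{i.}x[t]-b_i=\delta[t]\}$ is the set of **touching constraints**, and $t^*$ is a maximizer of $\delta[t]$.
6. $c^i=c-(cA_{i.}^T)A_{i.}$ is the **projected gradient** for constraint $i$.

## 3. Breakpoints, and the Question Studied

The function $\delta[t]$ is the value of a parametric LP, so it is concave and piecewise linear. Its **breakpoints** $t_1<\dots<t_\beta$ are the points of $(t_{min},t_{max})$ at which its slope changes. Put $t_0=t_{min}$ and $t_{\beta+1}=t_{max}$.

As recounted in [12], Murty [10] claimed that $\beta=O(m)$, and Mirzaian found an error in the argument. Whether $\beta$ is polynomially bounded then became open problem 2 on page 441 of Murty [11]. The claim of [12] is that the descent steps skip enough breakpoints to leave only $O(m)$ iterations. We will see that $\beta$ can be exponential while the method skips only every second breakpoint.

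Our construction draws on several earlier ideas. Parametric LPs with exponentially many slope changes are due to Murty [9] and Goldfarb [6]; see also Gärtner et al. [5]. Our first family uses the sawtooth functions of Yarotsky [14], in the linear form studied by Beach, Hildebrand and Huchette [3]. Our second is a close relative of the deformed products of Amenta and Ziegler [1] and Bach et al. [2]. Morin, Prabhu and Zhang [8] proved an exponential lower bound for the gravitational method, a predecessor of the SM. Deza et al. [4] forced the central path to follow a long simplex path.

What we add is an embedding, a variant of the wedge of Klee and Walkup [7]. It turns the solution path of a parametric LP into a path of centers, and it blocks the descent steps of the SM.

## 4. The Version of SM Considered

**Assumptions** (those of [12]): $K$ is bounded and has dimension $n$. The center $x[t]$ is unique for each $t\in[t_{min},t_{max}]$. The LP (1) is primal nondegenerate, i.e., at most $n$ constraints are tight at any point of $K$.

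Under these assumptions $x[t]$ is affine on each $[t_k,t_{k+1}]$. Indeed, $\delta(x)$ is concave and $\delta[t]$ is affine there. So every point of the segment from $x[t_k]$ to $x[t_{k+1}]$ solves a centering problem, and that solution is unique.

**General iteration:** An interior point with objective value $\bar t$ is given.

**Centering step:** Take the largest $k$ with $t_k\le\bar t$. If $k=0$, stop with the optimum solution $x[t_0]$; we do not count this last pass as an iteration. Otherwise $x[t_k]$ is the center for this iteration.

**Descent steps:** Move from the center in each direction below, stopping a distance $\varepsilon$ before the ray leaves $K$. Here $\varepsilon>0$ is a small tolerance.

- **(a)** Steepest descent: $-c^T$.
- **(b)** The direction of the path of centers: $x[t_k-\varepsilon]-x[t_k]$.
- **(c)** The direction from the preceding center, if there is one, to $x[t_k]$.

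The output with the least objective value starts the next iteration.

These are the three steps specified in [12], and its proof uses no others. That paper also mentions further steps without specifying them. SMs commonly use projected gradients [13], so we allow the following as an option.

- **(d)** Start anywhere in the current insphere. Make finitely many moves inside $K$, each along a nonnegative combination of $-c$ and the $-c^i$, ending at an interior point.

Below, "the SM" means the method with steps (a), (b), (c), with or without steps of type (d). We claim no lower bound for variants with other steps.

## 5. How to Prescribe the Path of Centers

Let $u=(u_0,\dots,u_{D-1})\in R^D$. Let $f,g_1,\dots,g_M$ be affine functions of $u$ with $\|\nabla g_i\|=1$, and let $P=\{u:g_i(u)\ge0\text{ for all }i\}$. We call this a **base problem** if the following hold.

- **(P1)** At most $D$ of the $g_i$ vanish at any point of $P$.
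- **(P2)** The set $\{u\in P:f(u)\ge\rho\}$ is bounded for every real $\rho$.
- **(P3)** For every real $s$, $f$ has exactly one maximizer $v(s)$ on $\{u\in P:u_0=s\}$.

Put $F(s)=f(v(s))$. We record three facts.

**5.1:** $F$ is concave and piecewise linear, and by (P2) it tends to $-\infty$ in both directions. So its slope changes at some points $s_1<\dots<s_\beta$, with $\beta\ge1$; we call them the **corners**. By uniqueness, as in Section 4, $v$ is affine on each linear piece of $F$. The corners are therefore exactly the points near which $v$ is not affine.

Each $v(s_k)$ is a vertex of $P$. Indeed, it is the only maximizer of $f(u)-\mu u_0$ on $P$ when $\mu$ is strictly between the two slopes of $F$ at $s_k$.

**5.2:** By adding a constant to $f$, we arrange that $f>0$ at all vertices of $P$. Then $\{s:F(s)\ge0\}$ is an interval $[s_0,s_{\beta+1}]$ with $s_0<s_1$ and $s_\beta<s_{\beta+1}$.

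If $u\in P$ is not a vertex, then strictly more of the $g_i$ vanish at a vertex of the smallest face containing $u$ than at $u$. By (P1), at most $D-1$ of them vanish at $u$. Consequently, *at most $D$ of the functions $f,g_1,\dots,g_M$ vanish at any point of $P$.*

**5.3:** There is a constant $L$ such that, for all $u\in R^D$, all real $s$, and all $p\ge0$,

$$|u_0-s|\le p\ \text{ and }\ g_i(u)\ge-p\text{ for all }i\quad\Longrightarrow\quad f(u)\le F(s)+Lp. \tag{2}$$

To see this, take $s$ in the interior of a linear piece of $F$. LP duality gives $\lambda_i\ge0$ and $\mu$ with

$$f(u)=F(s)+\mu(u_0-s)-\sum_i\lambda_ig_i(u)\qquad\text{for all }u\in R^D.$$

Putting $u=v(s')$ gives $F(s')\le F(s)+\mu(s'-s)$ for all $s'$, so $\mu$ is the slope of the piece. The same multipliers therefore work for every $s$ in the closed piece. Let $L$ be the largest value of $|\mu|+\sum_i\lambda_i$ over the finitely many pieces.

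**The LP:** For $\eta>0$, add two real variables $y,w$, write $x=(u,y,w)$, and consider

$$\begin{aligned}\text{Minimize}\quad&(u_0+y)/\sqrt2\\ \text{subject to}\quad&w+g_i(u)\ge0,\quad i=1,\dots,M,\\ &w+y\ge0,\qquad w-y\ge0,\qquad \eta f(u)-w\ge0.\end{aligned} \tag{3}$$

After its rows are normalized, this is an LP of the form (1) with $m=M+3$ and $n=D+2$. The last three constraints confine $(y,w)$ to a small triangle whose size is proportional to $f(u)$. A largest ball must therefore sit where $f$ is largest.

We call $u_0+y=\sqrt2\,cx$ the **level** of $x$. Put

$$\kappa=\frac{\sqrt2}{\sqrt{1+\eta^2\|\nabla f\|^2}},\qquad \theta=\frac{\kappa}{1+\kappa},\qquad \zeta=2\eta\max_sF(s).$$

Every row of (3) except the last has length $\sqrt2$, so

$$\sqrt2\,\delta(x)=\min\Big\{w+\min_ig_i(u),\ \ w-|y|,\ \ \kappa\big(\eta f(u)-w\big)\Big\}. \tag{4}$$

## 6. Results

**Theorem 1:** Let (3) be formed from a base problem, with $\eta L\le1/2$. Among the points of level $s$, the unique maximizer of $\delta$ is

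$$X(s)=\big(v(s),\ 0,\ \theta\eta F(s)\big),\qquad\text{and}\qquad \sqrt2\,\delta(X(s))=\theta\eta F(s).$$

Hence $t_k=s_k/\sqrt2$ for $k=0,\dots,\beta+1$. Moreover, every point of $K$ satisfies

$$|y|\le w\le\zeta,\qquad g_i(u)\ge-\zeta\ \text{ for all }i. \tag{5}$$

**Proof:** Since $\kappa(1-\theta)=\theta$, formula (4) gives the stated value at $X(s)$.

Let $x$ be any point of level $s$, and put $r=\sqrt2\,\delta(x)$ and $p=w-r$. By (4), $g_i(u)\ge-p$ and $|u_0-s|=|y|\le p$. The last term of (4), followed by (2), gives

$$r/\theta+p=r/\kappa+w\le\eta f(u)\le\eta F(s)+p/2.$$

Thus $r\le\theta\eta F(s)$. Equality forces $p=0$ and $f(u)=F(s)$. In that case $y=0$, $w=r$, $u\in P$ and $u_0=s$, so $x=X(s)$ by (P3). The formula for $t_k$ follows, since $K=\{x:\delta(x)\ge0\}$.

If $x\in K$ has level $s$, then (2) applies with $p=w$. It gives $w\le\eta f(u)\le\eta F(s)+w/2$. So $w\le\zeta$, and (5) follows from (3). $\square$

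**Theorem 2:** For every base problem and all sufficiently small $\eta$, the LP (3) satisfies the Assumptions of Section 4.

**Proof:** Theorem 1 gives uniqueness of the centers and the interior point $X(s_1)$.

By (5), $y$ and $w$ are bounded on $K$. When $\zeta\le1$, $u$ lies in the fixed polyhedron $\{u:f(u)\ge0,\ g_i(u)\ge-1\text{ for all }i\}$. This polyhedron is bounded, since it has the same recession cone as the nonempty bounded set $\{u\in P:f(u)\ge0\}$. So $K$ is bounded.

Suppose that, along a sequence $\eta\to0$, some point of $K$ has at least $n+1=D+3$ tight constraints. Pass to a subsequence on which the tight set is constant and $u$ converges to some $\bar u$. By (5), $\bar u\in P$, and each tight constraint $w+g_i(u)\ge0$ gives $g_i(\bar u)=0$.

By (P1), at most $D$ of the first $M$ constraints are tight. So exactly $D$ of them are, and so are the last three. These three give $w=0$ and $f(u)=0$, whence $f(\bar u)=0$. This contradicts 5.2. $\square$

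**Discussion 1:** The centering problem has no avoidable degeneracy either. By (4), the touching constraints at $X(s)$ are the last three, together with those for which $g_i(v(s))=0$. At a corner exactly $D$ of the $g_i$ vanish. Elsewhere exactly $D-1$ vanish, since $v(s)$ is a vertex of $\{u\in P:u_0=s\}$ but not of $P$. Thus $|T[t]|=n+1$ at breakpoints and $|T[t]|=n$ elsewhere. In particular, the breakpoints are exactly the values at which $T[t]$ changes, as [12] requires.

We now give two base problems with many corners. Their inequalities are to be rescaled so that the gradients have length 1.

**Theorem 3:**

(i) For each integer $d\ge1$ there is a base problem with $D=d+1$, $M=2d$ and $\beta=2^d-1$.

(ii) For each integer $q\ge1$ there is a base problem with $D=4$, $M=3q+2$ and $\beta\ge2q^2$.

**Proof of (i):** Take $f=\sum_{j=1}^d4^{-j}u_j$ and the $d$ pairs of constraints

$$u_j\le1-2u_{j-1},\qquad u_j\le1+2u_{j-1},\qquad j=1,\dots,d. \tag{6}$$

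*(P1).* If both constraints of pair $j$ are tight, then $u_{j-1}=0$ and $u_j=1$. All later coordinates are then at most $-1$, so no later pair has both constraints tight. Hence at most $d+1$ constraints are tight.

*(P2).* We have $u_j\le1$ for $j\ge1$, so a lower bound on $f$ bounds $u_1,\dots,u_d$. Also $2|u_0|\le1-u_1$.

*(P3).* We claim that the maximizer is given by $v_0(s)=s$ and $v_j(s)=1-2|v_{j-1}(s)|$. The following argument also appears in the proof of Theorem 1 of [3].

For any other $u\in P$ with $u_0=s$, take the last $j$ for which $e=1-2|u_{j-1}|-u_j$ is positive. Increase $u_j$ by $e$, and recompute the later coordinates by the recursion. The point stays in $P$, and $u_{j+k}$ moves by at most $2^ke$. So $f$ increases by at least

$$4^{-j}e\Big(1-\sum_{k=1}^{d-j}2^{-k}\Big)>0.$$

At most $d$ such changes lead to $v(s)$, which proves the claim.

*Corners.* Under $\tau\mapsto1-2|\tau|$, each point of $(-1,1)$ has exactly two preimages, both in $(-1,1)$. So $v_j$ has exactly $2^j$ zeros. These zero sets are disjoint for different $j$, because $0$ is followed by $1,-1,-1,\dots$.

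At a zero of $v_j$ with $j<d$, the function $v_{j+1}$ has a strict local maximum, so this zero is a corner. Near any other point $v$ is affine. Therefore $\beta=1+2+\dots+2^{d-1}=2^d-1$.

**Proof of (ii):** Write $\ell_a(\tau)=a^2-2a\tau=(\tau-a)^2-\tau^2$. Take $f=u_1+u_2+u_3/4$ and the three groups of constraints

$$\begin{aligned}u_1&\le\ell_a(u_0),&&a\text{ an even integer},\ |a|\le q,\\ u_2&\le\ell_a(u_0),&&a\text{ an odd integer},\ |a|\le q,\\ u_3&\le\ell_a(u_1-u_2),&&a=0,\tfrac1q,\tfrac2q,\dots,1.\end{aligned}$$

*(P1).* Within a group, a constraint can be tight only if its $a$ is nearest to the argument of $\ell_a$. So at most two are tight, and two only when the argument is midway between consecutive values of $a$. For the first group this requires $u_0$ to be an odd integer, and for the second an even integer.

Thus the first two groups have at most three tight constraints between them. If they have three, then $u_0$ is an integer in $[-q,q]$ and $u_1-u_2=\pm1$, so the third group has at most one. In every case the total is at most 4.

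*(P2).* This follows as in (i) from $u_1\le0$, $u_3\le0$ and $u_2\le1-2|u_0|$.

*(P3).* Let $\phi$ be the minimum of the functions $\ell_a$ in the third group. Its slopes lie in $[-2,0]$. The best choice of $u_3$ is $\phi(u_1-u_2)$, and $u_1+u_2+\phi(u_1-u_2)/4$ is strictly increasing in both $u_1$ and $u_2$. So the unique maximizer sets $u_1,u_2,u_3$ in turn to their upper bounds.

*Corners.* On each of the $2q$ intervals between consecutive integers in $[-q,q]$, the function $v_1-v_2$ is affine and runs between $-1$ and $1$. It passes through all $q$ slope changes of $\phi$, which lie in $(0,1)$. Each passage changes the slope of $v_3=\phi(v_1-v_2)$. Hence $\beta\ge2q^2$. $\square$

## 7. Analysis of the Sphere Method

Call $\varepsilon$ **small** for an LP if $\varepsilon<t_k-t_{k-1}$ and $\varepsilon<\delta[t_k]$ for $k=1,\dots,\beta$. We begin with the upper bound.

**Theorem 4:** Under the Assumptions, and for small $\varepsilon$, the SM takes at most $\lceil\beta/2\rceil$ iterations from any interior point. If $n=2$, this is at most $m-2$.

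**Proof:** At the center $x[t_k]$, step (b) points toward $x[t_{k-1}]$. If $k\ge2$, the ray continues in $K$ beyond that point for a distance of at least $\delta[t_{k-1}]>\varepsilon$. The output then has objective value below $t_{k-1}$, so the next index is at most $k-2$. If $k=1$, the output has objective value below $t_1$, and the method stops at the next centering step. The first index is at most $\beta$, which gives the bound.

For $n=2$, the set $\{(x,r):0\le r\le A_{i.}x-b_i\text{ for all }i\}$ is a 3-polytope with at most $m+1$ facets. By Euler's formula it has at most $2m-2$ vertices. Its image under $(x,r)\mapsto(cx,r)$ is the polygon under the graph of $\delta[t]$, which has $\beta+2$ vertices. So $\beta\le2m-4$. $\square$

**Theorem 5:** Form (3) from a base problem with $\beta$ corners. Let $\eta$ be sufficiently small, and let $\varepsilon$ be small for (3). From any interior point of level above $s_\beta$, the SM has the successive centers

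$$X(s_\beta),\ X(s_{\beta-2}),\ X(s_{\beta-4}),\ \dots,$$

and it takes exactly $\lceil\beta/2\rceil$ iterations.

**Proof:** Let $h=\min_{0\le k\le\beta}(s_{k+1}-s_k)$ and $W=s_{\beta+1}-s_0$. Let $\gamma>0$ be a lower bound for the positive numbers among the $g_i(v(s_k))$, $1\le k\le\beta$. None of these depends on $\eta$. Choose $\eta$ so that Theorems 1 and 2 apply and

$$9\zeta<h,\qquad W\zeta/\gamma<h.$$

**7.1:** *If $1\le k<l\le\beta$, every point of $K$ on the line through $X(s_l)$ and $X(s_k)$ has level above $s_{k-1}$.*

The point $v(s_k)$ is a vertex of $P$, and $v(s_l)$ is a different point of $P$. So some $g_i$ vanishes at $v(s_k)$ and is at least $\gamma$ at $v(s_l)$. Consider a point $X(s_k)+\alpha\,(X(s_k)-X(s_l))$ with $\alpha\ge0$; the other points of the line have level above $s_k$. At this point $g_i\le-\alpha\gamma$. If the point is in $K$, then (5) gives $\alpha\le\zeta/\gamma$. Its level is then at least $s_k-W\zeta/\gamma>s_{k-1}$.

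**7.2:** *At the center $X(s_k)$, steps (a) and (d) end at a level above $s_{k-1}$.*

The $y$-component of $c$ is $1/\sqrt2$. That of $c^i$ is also $1/\sqrt2$, except for the two constraints $w\pm y\ge0$, where it is $1/(2\sqrt2)$. All these vectors have length at most 1, and hence level at most $\sqrt2$.

So in any move of type (a) or (d), the level falls by at most four times the fall in $y$. By (5), $y$ falls by at most $2\zeta$ in total. Every point of the insphere has level at least $s_k-\theta\eta F(s_k)\ge s_k-\zeta$. The final level is therefore at least $s_k-9\zeta>s_{k-1}$.

**7.3:** The first center is $X(s_\beta)$. Suppose the current center is $X(s_k)$ with $k\ge2$. By 7.2, steps (a) and (d) end above level $s_{k-1}$. By 7.1, so does step (c).

Step (b) follows the line through $X(s_k)$ and $X(s_{k-1})$. It ends above level $s_{k-2}$ by 7.1, and below level $s_{k-1}$ by the proof of Theorem 4. Hence the next iteration starts at a level strictly between $s_{k-2}$ and $s_{k-1}$, and its centering step selects the index $k-2$.

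The method stops after the iteration with index 1 or 2, which gives the count. $\square$

Theorems 2, 3 and 5 together give our main result.

**Theorem 6:** The following LPs exist and satisfy the Assumptions of Section 4. The counts hold for every small $\varepsilon$ and every interior starting point whose objective value exceeds the largest breakpoint.

(i) For each $d\ge1$, an LP with $m=2d+3$ and $n=d+3$ on which the SM takes exactly $2^{d-1}=2^{(m-5)/2}$ iterations.

(ii) For each $q\ge1$, an LP with $m=3q+5$ and $n=6$ on which the SM takes at least $q^2=(m-5)^2/9$ iterations.

So the number of iterations of this version is not bounded by any polynomial in $m$ and $n$. Nor is it $O(m)$ with a constant that depends on $n$. Family (i) has $2^d-1$ breakpoints, so it also gives a negative answer to the open problem recalled in Section 3.

**Discussion 2:** The argument in [12] treats the two sides of $t^*$ separately, and it fails on both.

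*The range $t\le t^*$ (Case 2 in Section 7 of [12]).* Let $\mu>0$ be the left slope of $\delta[t]$ at the center. It is asserted that step (b) reaches an objective value of at most $t-\delta[t]/\mu$. Concavity gives $0=\delta[t_{min}]\le\delta[t]-\mu(t-t_{min})$. So the asserted value is at most $t_{min}$, and no interior point attains it. The error is that the step length bound $\delta[t]$, which holds for unit directions, is applied to a direction normalized to have unit change in radius.

*The range $t\ge t^*$ (Theorem 7 of [12]).* It is asserted that a constraint which leaves the touching set between two iterations cannot return in this range. Take (6) with $d=4$. The corners are the multiples of $1/8$ in $(-1,1)$, and $t^*=0$ because $F$ is even with a corner at 0. By Theorem 5, the first four centers have levels $7/8,\ 5/8,\ 3/8,\ 1/8$.

The constraint of (3) that comes from $u_3\le1+2u_2$ is touching exactly when $v_2(s)\le0$. For $s>0$ this means $s\le1/4$ or $s\ge3/4$. So it is touching in iteration 1, absent in iterations 2 and 3, and touching again in iteration 4. By 7.3, the same holds at the objective values with which these iterations begin.

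**Note:** A tolerance fixed in advance does not rescue the bound. Multiplying $b$ by a large constant dilates $K$, the breakpoints and all the radii, so that any prescribed $\varepsilon$ becomes small. We have not determined whether an $O(m)$ bound holds for $n=3,4,5$.
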